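# Short Proofs for the HSS Method with a Complex Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a complex matrix whose Hermitian part $H$ is positive definite, and let its skew-Hermitian part $S$ have eigenvalues $i\tau_j$. Gu (J. Comput. Math., 29 (2011), 441–457) proved that the HSS iteration with parameter $\alpha=a+ib$ converges if $a>0$ and all $b\tau_j\ge 0$, and bounded its spectral radius by a quantity $\omega(\alpha)<1$. We obtain this theorem from one chain of vector inequalities. For $\tau_j\geq 0$, we also replace the derivation of Gu's cubic equations for the parameter by one differentiation along a circle. Under the same sign condition, we show that Gu's estimated parameter is an exact minimizer of the bound $\omega$ over the first quadrant, and that the condition numbers of $H$ and $S$ tell in advance which cubic to solve.

*Mathematics subject classification:* 65F10.
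*Key words:* HSS iteration, Complex linear system, Complex parameter, Convergence bound, Optimal parameter.

## 1. Introduction

Consider the linear system

$$Ax=f,\qquad A\in\mathbb C^{n\times n},\quad f\in\mathbb C^n, \tag{1.1}$$

and write $H=\frac12(A+A^H)$, $S=\frac12(A-A^H)$. Throughout, $H$ is positive definite, so (1.1) has a unique solution. The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_n>0$, those of $S$ are $i\tau_j$ with $\tau_1\ge\dots\ge\tau_n$, and $\|\cdot\|$ is the Euclidean norm.

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [1] is

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+f,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+f,\end{cases} \tag{1.2}$$

with iteration matrix $T(\alpha)=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S)$. They proved convergence for every real $\alpha>0$, with a bound on the spectral radius that is smallest at $\alpha=\sqrt{\lambda_1\lambda_n}$.

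Gu [2] allowed $\alpha=a+ib$ to be complex and introduced

$$\omega(\alpha)=\omega_1(\alpha)\,\omega_2(\alpha),\qquad \omega_1(\alpha)=\max_j\left|\frac{\alpha-\lambda_j}{\alpha+\lambda_j}\right|,\qquad \omega_2(\alpha)=\max_j\left|\frac{\alpha-i\tau_j}{\alpha+i\tau_j}\right|. \tag{1.3}$$

The main theorem [2, Theorem 2.1] gives convergence and $\rho(T(\alpha))\le\omega(\alpha)<1$ when $a>0$ and all $b\tau_j\geq0$. It is stated for matrices with spectrum in the right upper or lower part of the plane, which [2] defines to mean that $H$ is positive definite and the $\tau_j$ have one sign. A second theorem [2, Theorem 2.3] locates the minimizers of $\omega$ on two circular arcs by cubic equations. The better of the two minimizers is the estimated parameter $\alpha_{est}$.

Three features of this analysis motivate the present note.

(1) The convergence proof passes to a similar matrix, bounds its spectral radius by a product of operator norms, evaluates these norms, and then uses the spectral radius criterion for convergence.

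(2) The cubics are reached through case-by-case minimizations in $a$ and in $b$, followed by asymptotic expansions of a derivative near the ends of an interval.

(3) It is left open whether $\alpha_{est}$ minimizes $\omega$.

In this paper both theorems are derived from the scalar identity

$$|\alpha\pm z|^2=|\alpha|^2+|z|^2\pm2\operatorname{Re}(\bar\alpha z). \tag{1.4}$$

Our proof of the main theorem (Theorem 2.1) follows one vector through the two half-steps. It needs no similarity transformation, operator norm or spectral radius criterion. The original proof is already short, so this saving is modest. The larger saving is in the parameter theorem (Theorem 2.2), where polar coordinates remove the preliminary minimizations and the expansions. Theorem 2.3 then answers (3) affirmatively for $\tau_j\ge0$. We have not found this last result in the literature.

Several ideas come from earlier work. Estimating the two half-steps in turn is the classical argument for the Peaceman–Rachford method [4], and the inequalities (2.2) are forms of Kellogg's lemma [3]. For real $\alpha$, contraction in the norm $\|(\alpha I+S)\,\cdot\,\|$ goes back to [1]; see [5, Proposition 4] for a recent statement. The two arcs and the cubics are due to Gu, who also obtains the cubics by differentiating and squaring. Inversion symmetry and the maximum principle, used in Theorem 2.3, are familiar tools in the choice of alternating direction parameters [6,7]. No result of these papers is assumed below.

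## 2. Analysis of the HSS Method with Complex Parameter

**Theorem 2.1.** *Let $H$ be positive definite, and let $\alpha=a+ib$ satisfy $a>0$ and $b\tau_j\ge0$ for all $j$. Then the iteration* (1.2) *is well defined and converges to the solution of* (1.1) *from every initial vector, and*

$$\rho(T(\alpha))\le\omega(\alpha)<1. \tag{2.1}$$

*Proof.* We have $\operatorname{Re}(\bar\alpha\lambda_j)=a\lambda_j>0$ and $\operatorname{Re}(\bar\alpha\, i\tau_j)=b\tau_j\ge0$. By (1.4), $\alpha I+H$ and $\alpha I+S$ are nonsingular, $\omega_1<1$ and $\omega_2\le1$. Expanding a vector $v$ in an orthonormal eigenbasis of $H$, or of $S$, gives

$$\|(\alpha I-H)v\|\le\omega_1\|(\alpha I+H)v\|,\qquad \|(\alpha I-S)v\|\le\omega_2\|(\alpha I+S)v\|. \tag{2.2}$$

Given $u$, let $y$ be its half-step, $(\alpha I+H)y=(\alpha I-S)u$. Then

$$\|(\alpha I+S)T(\alpha)u\|=\|(\alpha I-H)y\|\le\omega_1\|(\alpha I+H)y\|=\omega_1\|(\alpha I-S)u\|\le\omega\,\|(\alpha I+S)u\|.$$

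Taking $u$ to be an eigenvector of $T(\alpha)$ gives (2.1). Taking $u=x^{(k)}-x$ shows that $\|(\alpha I+S)(x^{(k)}-x)\|$ shrinks at least by the factor $\omega<1$ in each step. □

We turn to the choice of $\alpha$, and assume from now on that $\tau_n\ge0$. The case $\tau_1\le0$ reduces to this one by conjugating $A$ and $\alpha$. The function $\omega$ is continuous on the quadrant

$$\mathcal Q=\{a+ib\ne0:\ a\ge0,\ b\ge0\}.$$

Set

$$r_H=\sqrt{\lambda_1\lambda_n},\qquad r_S=\sqrt{\tau_1\tau_n},\qquad h_r(t)=\frac{2t}{r^2+t^2}.$$

The following lemma says that the eigenvalues attaining the maxima in (1.3) can be chosen from $|\alpha|$ alone.

**Lemma 2.1.** *Let $\alpha=a+ib\in\mathcal Q$ and $r=|\alpha|$. Then*

$$\omega_1^2=\frac{1-Pa}{1+Pa},\qquad \omega_2^2=\frac{1-Qb}{1+Qb},\qquad P=\min_jh_r(\lambda_j),\quad Q=\min_jh_r(\tau_j). \tag{2.3}$$

*The minimum $P$ and the maximum $\omega_1$ are attained at $\lambda_1$ if $r\le r_H$, and at $\lambda_n$ if $r\ge r_H$. Likewise, $Q$ and $\omega_2$ are attained at $\tau_1$ if $r\le r_S$, and at $\tau_n$ if $r\ge r_S$.*

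*Proof.* By (1.4), $|\alpha-t|^2/|\alpha+t|^2=(1-ah_r(t))/(1+ah_r(t))$ for $t\ge0$. The same holds with $it$ on the left and $b$ in place of $a$ on the right. This gives (2.3). Next,

$$h_r(t)-h_r(s)=\frac{2(t-s)(r^2-ts)}{(r^2+t^2)(r^2+s^2)}.$$

For $t\in[\lambda_n,\lambda_1]$, this is nonnegative if $s=\lambda_1$ and $r\le r_H$, and also if $s=\lambda_n$ and $r\ge r_H$. The $\tau_j$ are treated identically. □

As in [2], denote the restrictions of $\omega$ to the arcs of radii $r_H$ and $r_S$ by

$$\psi_1(b)=\omega\Big(\sqrt{r_H^2-b^2}+ib\Big),\qquad \phi_1(a)=\omega\Big(a+i\sqrt{r_S^2-a^2}\Big).$$

The second is defined only when $\tau_n>0$. With $v_j=\tau_j^2+\lambda_1\lambda_n$ and $\lambda_c=\lambda_1+\lambda_n$, let

$$q_j(\xi)=\lambda_c^2\,\xi\,(v_j^2-4\tau_j^2\xi)^2-\tau_j^2v_j^2\,(\lambda_1\lambda_n-\xi)\big[4\xi+(\lambda_1-\lambda_n)^2\big]^2, \tag{2.4}$$

and let $p_j$ be the polynomial obtained by interchanging the letters $\lambda$ and $\tau$. These are the polynomials of [2, Theorem 2.3], where they appear expanded:

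$$\begin{aligned}q_j(\xi)={}&16\tau_j^2(\tau_j^2\lambda_c^2+v_j^2)\xi^3-48\lambda_1\lambda_n\tau_j^2v_j^2\xi^2\\&+v_j^2\big[\lambda_c^2v_j^2+\tau_j^2(\lambda_1-\lambda_n)^2(\lambda_1^2+\lambda_n^2-10\lambda_1\lambda_n)\big]\xi-\tau_j^2v_j^2\lambda_1\lambda_n(\lambda_1-\lambda_n)^4.\end{aligned}$$

**Theorem 2.2.** *Let $\lambda_n>0$ and $\tau_n\ge0$.*

(1) *$\psi_1$ attains its minimum on $[0,r_H]$. Every minimizer $b$ satisfies $q_1(b^2)=0$ if $r_H\le r_S$, and $q_n(b^2)=0$ if $r_H\ge r_S$.*

(2) *If $\tau_n>0$, then $\phi_1$ attains its minimum on $[0,r_S]$. Every minimizer $a$ satisfies $p_1(a^2)=0$ if $r_S\le r_H$, and $p_n(a^2)=0$ if $r_S\ge r_H$.*

*If $\tau_1\ne\tau_n$, the corresponding parameters have real part $a>0$ in both cases.*

*Proof.* Fix $r>0$ and let $\alpha=re^{i\theta}$, $0\le\theta\le\pi/2$. Minimizers exist by continuity. On this arc $P$ and $Q$ are constants with $0<rP\le1$ and $0\le rQ\le1$. Since $da/d\theta=-b$ and $db/d\theta=a$, (2.3) gives

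$$\frac{d\,\omega^2}{d\theta}=\frac{2D}{(1+Pa)^2(1+Qb)^2},\qquad D=Pb(1-Q^2b^2)-Qa(1-P^2a^2).$$

We have $D\le0$ at $\theta=0$ and $D\ge0$ at $\theta=\pi/2$, whereas a minimum at either endpoint requires the reverse inequality. Hence $D=0$ at every minimizer, and so

$$P^2b^2(1-Q^2b^2)^2=Q^2a^2(1-P^2a^2)^2. \tag{2.5}$$

For $r=r_H$, Lemma 2.1 gives $P=2/\lambda_c$ and $Q=2\tau_j/v_j$, with $j$ as in (1). Substituting $a^2=\lambda_1\lambda_n-b^2$ and multiplying by $\lambda_c^4v_j^4/4$ turns (2.5) into $q_j(b^2)=0$. As (2.5) is symmetric in $(a,P)$ and $(b,Q)$, the choice $r=r_S$ gives (2).

Finally, $rh_r(t)=1$ only for $t=r$, so $\tau_1\ne\tau_n$ implies $rQ<1$. Then $D>0$ at $a=0$, and this point is not a minimizer. □

This completes the proofs of the two theorems of [2]. We now show that nothing is lost by restricting $\alpha$ to the arcs, and that one arc is enough. Write $\kappa_H=\lambda_1/\lambda_n$ and $\kappa_S=\tau_1/\tau_n$, with $\kappa_S=\infty$ if $\tau_n=0$.

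**Theorem 2.3.** *Let $\lambda_n>0$ and $\tau_n\ge0$. Then*

$$\min_{\alpha\in\mathcal Q}\omega(\alpha)=\begin{cases}\min\limits_{0\le b\le r_H}\psi_1(b),&\kappa_H\le\kappa_S,\\[2mm] \min\limits_{0\le a\le r_S}\phi_1(a),&\kappa_H\ge\kappa_S.\end{cases}$$

*In particular, $\alpha_{est}$ minimizes $\omega$ over $\mathcal Q$.*

*Proof.* The quantity $rh_r(t)$ increases with $r$ for $r\le t$ and decreases for $r\ge t>0$. By Lemma 2.1, along each ray in $\mathcal Q$ the factor $\omega_1$ is therefore nonincreasing for $r\le r_H$ and nondecreasing for $r\ge r_H$. If $\tau_n=0$, then $\omega_2\equiv1$ and we are done.

Let $\tau_n>0$. Then $\omega_2$ behaves in the same way about $r_S$, so it suffices to consider $|\alpha|$ between $r_H$ and $r_S$. Interchanging $a$ with $b$ and the $\lambda_j$ with the $\tau_j$, we may assume $\kappa_H\le\kappa_S$. We may also assume $\kappa_H>1$, since otherwise $\omega(r_H)=0$. Put $m=\min\psi_1$.

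Take $(\lambda,\tau)=(\lambda_n,\tau_1)$ if $r_H\le r_S$, and $(\lambda,\tau)=(\lambda_1,\tau_n)$ otherwise. By Lemma 2.1, for $\alpha\in\mathcal Q$ with $|\alpha|$ between $r_H$ and $r_S$,

$$\omega(\alpha)=|F(\alpha)|,\qquad F(z)=\frac{(z-\lambda)(z-i\tau)}{(z+\lambda)(z+i\tau)}.$$

Let $R=\lambda\tau/r_H$. In the first case $R=r_S\sqrt{\kappa_S/\kappa_H}=\tau/\sqrt{\kappa_H}$, so

$$\lambda<r_H\le r_S\le R<\tau .$$

In the second case $R=r_S\sqrt{\kappa_H/\kappa_S}=\tau\sqrt{\kappa_H}$, and all these inequalities are reversed. Thus the closed annulus bounded by $|z|=r_H$ and $|z|=R$ contains every $\alpha$ under consideration, and contains no zero or pole of $F$.

On $|z|=r_H$, (1.4) gives $|F(a+ib)|\ge|F(|a|+i|b|)|\ge m>0$. Direct substitution shows that $F(i\lambda\tau/z)=F(z)$, so $|F|\ge m$ on $|z|=R$ as well. The maximum modulus principle for $1/F$ now gives $|F|\ge m$ throughout the annulus. □

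**Remark 2.1.** The intermediate estimates in [2, Theorem 2.2] concern the box $0<a\le\lambda_1$, $0\le b\le\tau_1$. The final definition of $\alpha_{est}$ does not impose this box, and we neither use nor reprove those estimates. Theorem 2.3 shows that the two further curves considered there can never give a smaller value of $\omega$ than $\alpha_{est}$ does.

## 3. Implementation Aspects

Let $\lambda_n>0$ and $\tau_1>\tau_n\ge0$. Theorems 2.2 and 2.3 give a minimizer of $\omega$ from one polynomial of degree at most three.

(1) If $\kappa_H\le\kappa_S$, use $q_1$ when $r_H\le r_S$ and $q_n$ otherwise. For each root $\xi\in[0,r_H^2]$, form $\alpha=\sqrt{r_H^2-\xi}+i\sqrt\xi$.

(2) If $\kappa_H>\kappa_S$, use $p_1$ when $r_S\le r_H$ and $p_n$ otherwise. For each root $\xi\in[0,r_S^2]$, form $\alpha=\sqrt\xi+i\sqrt{r_S^2-\xi}$.

Keep the candidate with the smallest value of $\omega$. It has $a>0$, so Theorem 2.1 applies to it.

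This parameter minimizes the bound $\omega$, and need not minimize $\rho(T(\alpha))$ for a particular matrix. The bound cannot be improved from the eigenvalues of $H$ and $S$ alone. Indeed, for a given $\alpha$, take $H$ and $S$ diagonal, with the two eigenvalues that attain the maxima in (1.3) in the same position. Then $\rho(T(\alpha))=\omega(\alpha)$.

## 4. Numerical Examples

**Example 1.** The roots in Section 3 do have to be compared. Let $\lambda_1=\tau_1=2$ and $\lambda_n=\tau_n=1$. Then

$$q_1(\xi)=288(\xi-1)(16\xi^2-32\xi+1),$$

and all three roots lie in $(0,2)$. The root $\xi=1$ gives $\omega=1/5$, which is worse than the value $3-2\sqrt2\approx0.172$ of the best real parameter. The roots $\xi=1\pm\sqrt{15}/4$ both give the minimum $\omega=\sqrt{10}-3\approx0.162$.

**Example 2.** Table 4.1 is calculated from the eigenvalues and parameters reported in [2, Experiment 2]; no new iterations were run. In each row, $|\alpha_{est}|$ is the radius that belongs to the smaller condition number, in agreement with Theorem 2.3.

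Table 4.1: Condition numbers, radii and $|\alpha_{est}|$ for the test problems of [2].

| Problem in [2] | $\kappa_H$ | $\kappa_S$ | $r_H$ | $r_S$ | $\lvert\alpha_{est}\rvert$ |
|---|---|---|---|---|---|
| (4.3), $m=16$, $\gamma=1$ | 23.8 | 56.8 | 1.683 | 1.063 | 1.683 |
| (4.4), $m=16$, $\gamma=1$ | 56.8 | 23.8 | 1.063 | 1.683 | 1.683 |
| (4.5), $m=16$, $\gamma=1$ | 76.9 | 13.6 | 0.909 | 2.300 | 2.300 |
| (4.4), $m=32$, $\gamma=2$ | 146.7 | 50.9 | 0.662 | 1.139 | 1.139 |
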